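# How Often Must SVGD Resample? The High-dimensional Bias of Reusing Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) loses variance in high dimensions, and experiments indicate that the loss disappears if the particles defining the update are redrawn at every step. We ask what happens in between, when each batch of $n$ particles is kept for $L$ steps of size $\epsilon$. We prove that any fixed resampling period prevents collapse onto the mode, for all smooth targets and uniformly in the dimension. For well-conditioned Gaussian targets and antithetic batches, the squared Wasserstein error per coordinate is $O(\epsilon L/n)$, so two particles per step suffice. For the unit Gaussian we derive the equilibrium variance and covariance spectrum exactly, and show that this rate is sharp. The bias caused by reuse has the opposite sign to that of SVGD. With the Gaussian kernel, using each batch just twice already *inflates* the variance, and with long reuse and small steps the inflation saturates at a factor of $2.167\ldots$

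## 1. Introduction

SVGD (Liu and Wang, 2016) moves a set of particles along a velocity field built from those same particles. In high dimensions their spread is too small (Zhuo et al., 2018). For the unit Gaussian in dimension $d$ with $n=\gamma d$ particles, $\gamma<1$, Ba et al. (2019, 2022) obtain the equilibrium variance $\gamma/(e-1)$, assuming that the converged particles are nearly orthogonal. They attribute the collapse in part to a *deterministic bias*: the particles are never redrawn. As evidence, they draw a new batch at every step by pushing fresh initial samples through all previous maps, and observe that ten particles then recover the variance. The scheme is expensive, because every batch replays the whole history.

This leaves open how long a batch can be kept. Resampling at every step gives a variance near one, and never resampling gives a variance near zero, so one expects intermediate periods to give intermediate values. We show that they do not. An entropy argument first excludes collapse at every fixed period. We then identify the period at which accuracy is lost, $L\asymp n/\epsilon$, which does not involve $d$. Finally, for antithetic batches and the unit Gaussian, we solve the high-dimensional dynamics and find that the variance *increases* with $L$. All results concern the actual discrete-time iterates, with no assumption on the geometry of the particles.

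## 2. Connecting SVGD and Resampled SVGD

Let $p\propto e^{-V}$ be the target on $\mathbb R^d$. Take the kernel $f(|x-y|^2/2s)$ and write $w=-f'$. A batch $Y=\{y_j\}_{j=1}^n$ defines the SVGD direction

$$
\Delta_Y(x)=\frac1n\sum_{j=1}^n\Big[\underbrace{-f(u_j)\nabla V(y_j)}_{\text{driving force}}+\underbrace{w(u_j)\frac{x-y_j}{s}}_{\text{repulsive force}}\Big],\qquad u_j=\frac{|x-y_j|^2}{2s},\quad s=1+\frac1n\sum_j|y_j|^2. \tag{1}
$$

The bandwidth $s$ is the normalization $\sigma^2=dv$ of Ba et al. (2019), evaluated on the current batch and kept away from zero.

**Resampling with period $L$.** Start from $F_0(z)=\sqrt{v_0}\,z$ with $v_0>0$. Round $k=0,1,\dots$ proceeds as follows.

1. Draw fresh seeds $z_j\sim\mathcal N(0,I_d)$ and set $y_j=F_k(z_j)$.
2. Run $L$ steps of SVGD on this batch. Each step applies $x\mapsto x+\epsilon\Delta_Y(x)$ with the current $Y$.
3. Let $F_{k+1}$ be $F_k$ followed by these $L$ maps.

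A batch is *independent* if its $m=n$ seeds are independent. It is *antithetic* if its seeds are $\pm z_1,\dots,\pm z_m$, with $m=n/2$. With independent batches, $L=1$ is the scheme of Ba et al. (2019). A single endless round runs ordinary SVGD on the batch.

The output $q_k$ is the law of $F_k(z)$ for a new seed $z$, conditionally on the past batches. We write

$$
v_k=\frac1d\int|x|^2\,dq_k,\qquad \tau=\epsilon L,\qquad \theta=\frac{\epsilon L}{n}.
$$

For even $V$ and antithetic batches, $q_k$ is centered and $v_k$ is its dimension-averaged variance. The following assumption is in force throughout.

**Assumption A1.** The step size satisfies $\epsilon\le1/4$. The function $f\ge0$ is $C^2$ on $[0,\infty)$ with $f(0)=1$. The function $w$ is positive and nonincreasing, and $\max\{w(u),\sqrt{2u}\,w(u),2u|w'(u)|\}\le1$.

This covers the Gaussian kernel $f(u)=e^{-u}$ and the inverse multiquadric (IMQ) kernel $f(u)=(1+u)^{-1/2}$.

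## 3. Understanding the Bias of Reuse

**No Collapse at Any Period.** A target with a Lipschitz score satisfies $|\nabla V(y)|\le|y|$ after we move a mode to the origin and rescale. Our first result needs no convexity or symmetry.

**Proposition 1** *Suppose $|\nabla V(y)|\le|y|$. There is a constant $C$, depending only on $f$, such that for both kinds of batches and all $d,n,L,R$,*

$$
\frac1R\sum_{k<R}\mathbb E\,\frac1{v_k+1/d}\le C(1+\tau)\Big(1+\frac{d\,(1+\log_+(1/v_0))}{\tau R}\Big).
$$

In the long run, the expected fraction of rounds with $v_k\le\delta$ is therefore at most $C(1+\tau)(\delta+1/d)$, whatever the batch size.

**A Sufficient Resampling Frequency.** To quantify accuracy we turn to Gaussian targets.

**Assumption A2.** The target is $p=\mathcal N(0,H^{-1})$ with $\kappa^{-1}I\preceq H\preceq I$. Batches are antithetic, and $n,L,\epsilon,v_0,\kappa$ are fixed as $d\to\infty$.

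**Proposition 2** *Under A2 there are $\theta_0,C>0$, depending only on $f,\kappa,v_0$, with the following property. If $\theta\le\theta_0$, $T>0$ and $R=\lceil Td/\tau\rceil$, then with probability tending to one,*

$$
\frac1R\sum_{k<R}\frac1d\,\mathcal W_2^2(q_k,p)\le C\Big(\theta+\frac1T\Big).
$$

For example, take $n=2$, $L=1$, $\epsilon\asymp\delta$ and $T=1/\delta$. The output of a uniformly chosen round then has error $O(\delta)$ per coordinate, at a cost of $O(d/\delta^2)$ score evaluations.

**Deriving the Equilibrium.** Define

$$
\varrho=1-\frac{\epsilon(1-f(2))}{n},\qquad \lambda_l=\varrho^{-2l},\qquad \eta_l=\frac{2\epsilon}{n}\,w\Big(\frac{1+\lambda_l}{2}\Big),
$$

$$
a=\sum_{l=0}^{L-1}\eta_l\lambda_l,\qquad b=-\sum_{l=0}^{L-1}\log(1-\eta_l).
$$

**Proposition 3** *Assume A2 with $H=I$, and let $k=\lfloor td/m\rfloor$. As $d\to\infty$, the quantities $v_k$ and $d^{-1}\mathcal W_2^2(q_k,p)$ converge in probability to deterministic limits $v(t)$ and $\mathcal D(t)$. For every $v_0$, as $t\to\infty$,*

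$$
v(t)\to v^*=\frac ab,\qquad \mathcal D(t)\to\mathcal D^*=\int(\sqrt{v^*x}-1)^2\,\mu(dx).
$$

*Here $\mu$ is the probability measure whose transform $\chi(\zeta)=\int(1+\zeta x)^{-1}\mu(dx)$ solves*

$$
1-\chi=\zeta\,\frac{e^{2b\chi}-1}{e^{2b}-1},\qquad\zeta>0. \tag{2}
$$

The proof also shows that $q_k$ is within $\mathcal W_2$-distance $O(\log^2d)$ of a Gaussian. The measure $\mu$ is the limiting covariance spectrum of that Gaussian, normalized to have mean one.

**Corollary 4** *In the setting of Proposition 3:*

*(a) $v^*$ is strictly increasing in $L$, and $v^*<1$ for $L=1$. For the Gaussian kernel, $v^*>1$ for every $L\ge2$.*

*(b) $v^*$ is bounded by a constant depending only on $f$. If $\epsilon/n\to0$ and $\theta\to\bar\theta\in(0,\infty]$, then*

$$
v^*\to\frac{\int_1^\Lambda w(\frac{1+\lambda}2)\,d\lambda}{\int_1^\Lambda w(\frac{1+\lambda}2)\,\lambda^{-1}d\lambda},\qquad \Lambda=e^{2(1-f(2))\bar\theta}.
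$$

*(c) $\mathcal D^*\asymp\min\{1,\epsilon L/n\}$, with constants depending only on $f$.*

Part (c) answers the question in the title: the equilibrium error vanishes if and only if $L=o(n/\epsilon)$. At $\bar\theta=\infty$, where every batch is run until it has collapsed, part (b) gives

$$
v^*\to\frac{2}{\sqrt e\,\int_{1/2}^\infty e^{-x}x^{-1}dx}\approx2.167\quad\text{(Gaussian kernel)},\qquad v^*\to5.76\ldots\quad\text{(IMQ kernel)}.
$$

**Why the Sign Reverses.** During a round the batch shrinks by a factor $\varrho$ per step, because each particle feels its own score. A fresh sample feels no such force. For a fresh sample, the round dilates all $d$ directions by $1+ma/(dv)$ and contracts the $m$ directions spanned by the batch by $e^{-b}$. Volume is preserved when $v=a/b$.

As the batch shrinks, so does its bandwidth, and its repulsion grows relative to its driving force. This is the factor $\lambda_l$ in $a$. Eventually the bandwidth is too small to reach the fresh samples, and the inflation saturates.

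**Scope.** Proposition 1 holds for all times and both kinds of batches. The remaining results require antithetic batches, and they take $d\to\infty$ over $O(d)$ rounds before the long-time limit. We do not prove them for independent batches, where the mean of $q_k$ also fluctuates.

## Appendix A. Additional Information

### A.1. Background

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. Recall that $\det(I+M)\ge1-\|M\|_1$ when $\|M\|_1<1$. Below, the $z_i$ are independent $\mathcal N(0,I_d)$ vectors.

**Concentration** (Vershynin, 2018). If $\varphi$ is 1-Lipschitz, then $\Pr(|\varphi(z_1)-\mathbb E\varphi(z_1)|>r)\le2e^{-cr^2}$. If $\|M\|\le1$, the Hanson–Wright inequality gives $|z_i^\top Mz_j-\delta_{ij}\operatorname{tr}M|\le\sqrt d\log d$ with probability at least $1-2e^{-c\log^2d}$.

**Weighted sample covariances** (Marchenko and Pastur, 1967; Silverstein and Bai, 1995). For fixed $t,\zeta\ge0$ and a continuous function $\phi\ge0$,

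$$
\frac1d\operatorname{tr}\Big((1+\zeta)I+\frac1d\sum_{i<td}\phi(i/d)z_iz_i^\top\Big)^{-1}\to G_\phi(t,\zeta) \tag{3}
$$

in probability. The limit is the unique positive root $G$ of $1=(1+\zeta)G+\int_0^t\frac{\phi(r)G}{1+\phi(r)G}\,dr$.

**Renewal theorem** (Feller, 1971, XI.1). Let $\pi$ be a probability density on $[0,\infty)$ with finite mean $\bar\pi$. Let $\varphi\ge0$ be bounded, nonincreasing and integrable. The unique locally bounded solution of $\nu=\varphi+\pi*\nu$ satisfies $\nu\ge\varphi$, and $\nu(x)\to\bar\pi^{-1}\int\varphi$ as $x\to\infty$.

### A.2. Related Works

**Resampling.** Han and Liu (2017) introduced passive samples that follow the maps built by an SVGD batch, which is one round of our scheme. The case $L=1$ was proposed by Ba et al. (2019) and analyzed as virtual particle SVGD by Das and Nagaraj (2023). The latter bound the kernel Stein discrepancy (KSD) by $O(d^{1/3}(nR)^{-1/6})$ with a tuned step size. These works do not determine the bias at a fixed step size or its dependence on the resampling period.

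**Guarantees for SVGD.** Banerjee et al. (2025) and Z. Liu et al. (2026) bound the squared KSD of ordinary SVGD, at best by $O(d/n)$. At bandwidth $s\asymp d$, a point mass at the mode already has squared KSD $w(0)d/s=O(1)$, so such bounds cannot exclude collapse when $n\ll d$. T. Liu et al. (2023) solve the Gaussian dynamics for bilinear kernels, whose maps are exactly affine. Priser et al. (2025) avoid collapse by injecting noise.

**Techniques.** Tracking entropy through Jacobian determinants is standard for mean-field SVGD (Liu and Wang, 2016; Korba et al., 2020). The law (2) is the spectrum of an exponentially weighted sample covariance, studied by Pafka et al. (2004).

## Appendix B. Proof of Proposition 1

In this section constants depend only on $f$.

**One step.** By A1, $|\Delta_Y(x)|\le\sqrt s+1/\sqrt s\le2\sqrt s$. By the triangle inequality, a step therefore multiplies $\sqrt s$ by a factor in $[1-2\epsilon,1+2\epsilon]$. With $\bar w=\frac1n\sum_jw(u_j)$,

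$$
\nabla\Delta_Y=\frac{\bar w}{s}I+N,\qquad N=\frac1{ns}\sum_j\Big[w(u_j)\nabla V(y_j)+w'(u_j)\frac{x-y_j}s\Big](x-y_j)^\top .
$$

Again by A1, $\|N\|_1\le\frac1n\sum_j|y_j|/\sqrt s+1/s\le2$. The step is thus strongly monotone, hence a diffeomorphism, and

$$
\log\det(I+\epsilon\nabla\Delta_Y)\ge d\log(1+\epsilon\bar w/s)+\log(1-2\epsilon)\ge\frac{d\epsilon\bar w}{2s}-4\epsilon .
$$

**One round.** Let $h_k$ be the differential entropy of $q_k$, and put $\ell=\min\{L,\lceil1/\epsilon\rceil\}$. Let $x_l$ be the trajectory of $x_0\sim q_k$ during round $k$, and let $s_l,\bar w_l$ be the values of $s,\bar w$ at step $l$. Then

$$
h_{k+1}\ge h_k+\Gamma_k-4\tau,\qquad \Gamma_k=\int\sum_{l<\ell}\frac{d\epsilon\,\bar w_l(x_l)}{2s_l}\,dq_k(x_0)\in[0,\epsilon\ell d/2]. \tag{4}
$$

Given the past, $x_0,y_1,\dots,y_m$ are i.i.d., so $|x_0|^2/(|x_0|^2+\sum_{j\le m}|y_j|^2)$ has mean $1/(m+1)$. Markov's inequality gives

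$$
\Pr(|x_0|^2>3s_0)\le\frac{m+3}{3(m+1)}\le\frac23,\qquad \Pr\big(s_0>6(1+dv_k)\big)\le\frac16 .
$$

With probability at least $1/6$, neither event occurs. In that case, for $l<\ell$, the one-step bounds give $s_l\asymp s_0$ and $|x_l|\le C\sqrt{s_0}$. The average of the $u_j$ is then bounded, so at least half of them are bounded, and $\bar w_l(x_l)\ge c$. Therefore

$$
\mathbb E[\Gamma_k\mid\text{past}]\ge\frac{c\,\epsilon\ell}{v_k+1/d}. \tag{5}
$$

**Summation.** Let $k^*$ be the last $k<R$ with $v_k\le1$, if there is one. Gaussians maximize entropy at a given second moment, so $h_{k^*}-h_0\le\frac d2\log(1/v_0)$. Summing (4) over $k<k^*$ gives, on every sample path,

$$
\sum_{k<R}\Gamma_k\mathbf 1\{v_k\le1\}\le4\tau R+\frac d2\log_+(1/v_0)+\frac{\epsilon\ell d}2 .
$$

Take expectations and apply (5), noting that $v_k$ is determined by the past. Each round with $v_k>1$ contributes at most one to $\sum_k(v_k+1/d)^{-1}$. Since $\epsilon\ell\ge\min\{\tau,1\}\ge\tau/(1+\tau)$, the proposition follows. ∎

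## Appendix C. Proofs for Gaussian Targets

Assume A2 and consider $R=O(d)$ rounds. Unless stated otherwise, constants may depend on all fixed parameters and on the bound for $R/d$, but not on $d$.

### C.1. The Transport Map Is Lipschitz

For a batch $\pm y_1,\dots,\pm y_m$ and a point $x$, put

$$
e_j=\frac{y_j}{\sqrt s},\qquad \rho_j=\frac{|x|^2+|y_j|^2}{2s},\qquad\gamma_j=\frac{\langle x,y_j\rangle}s .
$$

Pairing $y_j$ with $-y_j$, we can write the driving force as

$$
-\frac1m\sum_j\frac{f(\rho_j-\gamma_j)-f(\rho_j+\gamma_j)}2\,Hy_j=-\frac1m\sum_j\omega_j\langle x,e_j\rangle He_j, \tag{6}
$$

where $\omega_j=\frac12\int_{-1}^1w(\rho_j+r\gamma_j)\,dr\in(0,1]$. The repulsive force has norm at most $s^{-1/2}$, and its Jacobian has norm at most $2/s$. Every step is an odd map.

Let $\|u\|_\star^2=u^\top H^{-1}u$, a norm equivalent to $|u|$. For any $\alpha_j\in(0,1]$ and $\xi_j\in\mathbb R$,

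$$
\Big\|u-\frac\epsilon m\sum_j(\alpha_j\langle u,e_j\rangle+\xi_j)He_j\Big\|_\star^2\le\|u\|_\star^2-\frac\epsilon m\sum_j\Big(\alpha_j\langle u,e_j\rangle^2-\frac{3\xi_j^2}{\alpha_j}\Big). \tag{7}
$$

To see this, expand the square. Since $\frac1m\sum_j|e_j|^2\le1$, we have $\|\frac1m\sum_jt_jHe_j\|_\star^2\le\frac1m\sum_jt_j^2$ for all real $t_j$. Then use $\epsilon\le1/4$ and $2|\xi r|\le\alpha r^2/2+2\xi^2/\alpha$.

**Lemma 5** *Consider a composition of $O(d)$ antithetic steps, each with $s\ge cd$. It maps every $x$ to a point of norm $O(|x|+\sqrt d)$, and it is $O(1)$-Lipschitz on any centered ball of radius $O(\sqrt d)$.*

**Proof.** A superscript $+$ denotes the value after one step. By (6) and (7) with $\xi_j=0$, we have $\|x^+\|_\star\le\|x\|_\star+C/\sqrt d$. This proves the first claim.

Along a trajectory started in the ball, the arguments of $w$ therefore stay in a fixed compact interval. On this interval $w$ is Lipschitz and bounded below. With $J=\sum_j\langle x,e_j\rangle^2$, inequality (7) now gives

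$$
\|x^+\|_\star^2\le\|x\|_\star^2-cJ+C .
$$

Hence the sum of $J$ over all steps is $O(d)$.

The derivative of (6) in a direction $u$ is $-\frac1m\sum_j(\alpha_j\langle u,e_j\rangle+\xi_j)He_j$, where

$$
\alpha_j=\frac{w(\rho_j-\gamma_j)+w(\rho_j+\gamma_j)}2,\qquad \xi_j=\frac{w(\rho_j+\gamma_j)-w(\rho_j-\gamma_j)}2\cdot\frac{\langle x,u\rangle}{\sqrt s}.
$$

Here $\alpha_j\ge c$ and $|\xi_j|\le C|\langle x,e_j\rangle||u|/\sqrt d$. Applying (7) and adding the repulsive term, we find that a tangent vector obeys

$$
\|u^+\|_\star^2\le\big(1+C(1+J)/d\big)\|u\|_\star^2 .
$$

The product of these factors is bounded. Since the ball is convex, the second claim follows. ∎

### C.2. The Transport Map Is Nearly Linear

Number all steps consecutively. Let $F^{(i)}$ be the map from seeds to positions after $i$ steps, and let $dv^{(i)}=\mathbb E_z|F^{(i)}(z)|^2$. Using the batch at step $i$, define

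$$
\alpha_j=w\Big(\frac{dv^{(i)}+|y_j|^2}{2s}\Big),\qquad\bar\alpha=\frac1m\sum_j\alpha_j,\qquad A^{(i)}=I-\frac\epsilon m\sum_j\alpha_jHe_je_j^\top .
$$

Starting from $U^{(0)}=I$ and $\sigma^{(0)}=\sqrt{v_0}$, set

$$
U^{(i+1)}=A^{(i)}U^{(i)},\qquad\sigma^{(i+1)}=(1+\epsilon\bar\alpha/s)\,\sigma^{(i)},\qquad B^{(i)}=\sigma^{(i)}U^{(i)} .
$$

A subscript $k$ refers to step $i=kL$. We write $\Sigma_k=B_kB_k^\top$.

**Lemma 6** *With probability tending to one, the following hold for all $i\le RL$ and $k\le R$.*

- *We have $c\le v_k\le C$ and $\|B^{(i)}\|\le C$.*
- *We have $\mathbb E_z|F^{(i)}(z)-B^{(i)}z|^2\le C\log^4d$.*
- *Every seed $z_j$ of round $k$ satisfies $|F_k(z_j)-B_kz_j|\le C\log^2d$.*

In particular, $\mathcal W_2(q_k,\mathcal N(0,\Sigma_k))\le C\log^2d$.

**Proof.** We always have $\det A^{(i)}\ge1-\epsilon$, and $\sigma^{(i)}$ is increasing. By the AM–GM inequality,

$$
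d^{-1}\operatorname{tr}\Sigma_k\ge v_0(1-\epsilon)^{2RL/d}\ge4c_0
$$

for a constant $c_0>0$. Let $\Omega_k$ be the event that every round before $k$ began with $s\ge c_0d$. Condition on those rounds and assume $\Omega_k$. By the one-step bound in Appendix B, all their steps have $s\ge4^{-L}c_0d$. Thus Lemma 5 applies and $\sigma^{(i)}\le C$. Each $A^{(i)}$ is nonexpansive in $\|\cdot\|_\star$ by (7), so $\|B^{(i)}\|\le C$.

Precompose $F^{(i)}$ with the projection onto $\{|z|\le2\sqrt d\}$. The resulting map is odd and globally $C$-Lipschitz. It differs from $F^{(i)}$ only with exponentially small probability, and by Lemma 5 their second moments differ by $o(1)$. By concentration, outside a set of seeds of measure $Cde^{-c\log^2d}$, the point $x=F^{(i)}(z)$ satisfies

$$
\big||x|-\sqrt{dv^{(i)}}\big|\le\log d\quad(i\le kL),\qquad|\langle x,e_j\rangle|\le\log d\quad(i<kL).
$$

Call such seeds typical. For them, the numbers $\omega_j$ and $w(\rho_j\pm\gamma_j)$ all equal $\alpha_j+O(\log d/\sqrt d)$. The repulsive force is therefore $\bar\alpha x/s+O(\log d/d)$, and (6) gives

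$$
x^+=\Big(1+\frac{\epsilon\bar\alpha}s\Big)\Big(A^{(i)}x-\frac\epsilon m\sum_j\xi_jHe_j\Big)+O\Big(\frac{\log d}d\Big),\qquad|\xi_j|\le\frac{C\log^2d}{\sqrt d}.
$$

Apply (7) to $u=x-B^{(i)}z$, using $\alpha_j\ge c$ and $(r+r')^2\le(1+1/d)r^2+(1+d)r'^2$. This yields

$$
\|u^+\|_\star^2\le(1+C/d)\|u\|_\star^2+C\log^4d/d .
$$

Initially $u=0$, so $|u|\le C\log^2d$ throughout. Atypical seeds contribute $o(1)$ to $\mathbb E_z|u|^2$, by Lemma 5 and Cauchy–Schwarz. Hence $v_k=d^{-1}\operatorname{tr}\Sigma_k+o(1)\ge2c_0$.

The seeds of round $k$ are independent of the past, so they are all typical except with probability $Cde^{-c\log^2d}$. When they are, that round begins with $s\ge c_0d$, and $\Omega_{k+1}$ holds. A union bound over $k$ completes the proof. ∎

### C.3. One Round

From now on, error terms hold with probability tending to one, uniformly in $k\le R$. For matrices, $o(1)$ refers to the nuclear norm.

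Let $\Sigma=\Sigma_k$, and let $\pm y_j$ be the batch at the start of round $k$. If $M$ is determined by the past and $\|M\|\le C$, then Lemma 6 and Hanson–Wright give

$$
y_i^\top My_j=\delta_{ij}\operatorname{tr}(M\Sigma)+o(d). \tag{8}
$$

We use (8) for a bounded number of matrices per round. Define

$$
Q=I-(1-\varrho)H,\qquad s_l=\operatorname{tr}(Q^{2l}\Sigma),\qquad c_l=\frac{\epsilon}{ms_l}\,w\Big(\frac{1+s_0/s_l}2\Big).
$$

We claim that after $l$ steps the $j$-th particle is $Q^ly_j+o(\sqrt d)$. Suppose this holds at step $l$. By (8), the bandwidth is $s_l+o(d)$, and at the $i$-th particle we have $\rho_j=1+o(1)$ and $\gamma_j=\delta_{ij}+o(1)$. By (6), the step multiplies that particle by $I-\frac\epsilon n(1-f(2))H=Q$, up to $o(\sqrt d)$. This proves the claim by induction.

Each step changes $B^{(i)}$ by $O(1)$ in Frobenius norm, so $dv^{(i)}=s_0+o(d)$ during the round. Consequently, for $i=kL+l$,

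$$
A^{(i)}=I-c_l\sum_jHQ^ly_jy_j^\top Q^l+o(1),\qquad\frac{\sigma^{(i+1)}}{\sigma^{(i)}}=1+mc_l+o(1/d). \tag{9}
$$

We write $\bar A_k=A^{(kL+L-1)}\cdots A^{(kL)}$.

### C.4. Proof of Proposition 2

In this subsection $O(\cdot)$ and all constants depend only on $f,\kappa,v_0$. Let $\theta\le1/4$ and put $\vartheta=2w(1)\theta$. For $l\le L$ we have $\|Q^l-I\|\le\theta$, so $s_0\sum_lc_l=\vartheta+O(\theta^2)$.

Multiply out the matrices in (9) and evaluate the interior inner products by (8). Terms mixing different $j$ are $o(1)$, and each interior trace lies in $[0,s_0]$. Thus $\bar A_k=I-N+o(1)$, where

$$
N=\sum_j\sum_{l,l'}c_{ll'}HQ^ly_jy_j^\top Q^{l'},\qquad c_{ll}=c_l,\qquad s_0\sum_{l\ne l'}|c_{ll'}|=O(\theta^2).
$$

Write $\approx$ for equality up to $\frac m{s_0}O(\theta^2)(d+\|\Sigma\|_F^2)+o(1)$, and note that $s_0\le d+\|\Sigma\|_F^2$. By (8),

$$
\operatorname{tr}(HN\Sigma)\approx\frac{m\vartheta}{s_0}\|H\Sigma\|_F^2,\qquad\operatorname{tr}(HN\Sigma N^\top)\approx0,
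$$

$$
\log\det\bar A_k=m\sum_l\log\big(1-c_l\operatorname{tr}(HQ^{2l}\Sigma)\big)+o(1)\approx-\frac{m\vartheta}{s_0}\operatorname{tr}(H\Sigma).
$$

Including the scalar factors in (9), we obtain

$$
\operatorname{tr}(H\Sigma_{k+1})-\operatorname{tr}(H\Sigma)\approx\frac{2m\vartheta}{s_0}\big(\operatorname{tr}(H\Sigma)-\|H\Sigma\|_F^2\big),\qquad\log\frac{\det\Sigma_{k+1}}{\det\Sigma}\approx\frac{2m\vartheta}{s_0}\big(d-\operatorname{tr}(H\Sigma)\big).
$$

Let $\mathcal E_k=\mathrm{KL}(\mathcal N(0,\Sigma_k)\|p)=\frac12[\operatorname{tr}(H\Sigma_k)-\log\det(H\Sigma_k)-d]$. Then

$$
\mathcal E_{k+1}-\mathcal E_k\approx-\frac{m\vartheta}{s_0}\|I-H\Sigma\|_F^2 .
$$

Put $D=\|I-H\Sigma\|_F^2/d$ and $\hat v=s_0/d$. We have $\|\Sigma\|_F^2\le2\kappa^2d(1+D)$ and $m\vartheta=w(1)\tau$. For small enough $\theta_0$, it follows that

$$
\mathcal E_k-\mathcal E_{k+1}\ge\frac{w(1)\tau}2\cdot\frac{D-C_1\theta}{\hat v}-o(1)\ge\frac{w(1)\tau}2\Big(\frac{D}{2\kappa(1+\sqrt D)}-2C_1\theta\Big)-o(1). \tag{10}
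$$

For the second inequality, use $1-\sqrt D\le\hat v\le\kappa(1+\sqrt D)$, take $2C_1\theta_0\le1/4$, and treat the cases $D\ge2C_1\theta$ and $D<2C_1\theta$ separately.

Finally, since $H^{-1}\succeq I$,

$$
\mathcal W_2^2(\mathcal N(0,\Sigma),p)\le\|\Sigma^{1/2}-H^{-1/2}\|_F^2\le\min\{\|\Sigma-H^{-1}\|_F^2,\ s_0+\kappa d\}\le\frac{CdD}{1+\sqrt D}.
$$

Sum (10) over $k<R$, use $\mathcal E_0\le Cd$ and $\mathcal E_R\ge0$, and apply Lemma 6. ∎

### C.5. Proof of Proposition 3

Let $H=I$. Fix $T$, take $R=\lceil Td/m\rceil$, and define

$$
\beta=e^{2b}-1,\qquad P_k=(U_k^\top U_k)^{-1}\succeq I,\qquad g_k=d^{-1}\operatorname{tr}P_k^{-1}.
$$

Then $s_0=d\sigma_k^2g_k$ and $c_l=\eta_l\lambda_l/s_0$. By (8), the matrix $\Pi=\sum_jy_jy_j^\top/s_0$ is within $o(1)$ of an orthogonal projection. Thus (9) gives

$$
\bar A_k=I-(1-e^{-b})\Pi+o(1),\qquad\sigma_{k+1}^2-\sigma_k^2=\frac{2ma}{dg_k}+o(1/d). \tag{11}
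$$

**Reduction to a sample covariance.** Let $Z_k$ have the $m$ independent seeds of round $k$ as its columns. Put

$$
E_k=(\bar A_k^\top\bar A_k)^{-1}-I,\qquad E_k'=\frac\beta{dg_k}U_kZ_kZ_k^\top U_k^\top .
$$

Both are positive semidefinite, the first because $\bar A_k$ is nonexpansive. By (11) and Lemma 6, both equal $\beta\Pi+o(1)$. Moreover,

$$
P_{k+1}=P_k+U_k^{-1}E_kU_k^{-\top},\qquad U_k^{-1}E'_kU_k^{-\top}=\frac{\beta}{dg_k}Z_kZ_k^\top .
$$

For any $M\succeq P_i$, let $X=(M+U_i^{-1}E_iU_i^{-\top})^{-1}$, and define $X'$ in the same way with $E_i'$. Since $I\preceq P_i\preceq X^{-1}$,

$$
\|XU_i^{-1}\|^2=\|XP_iX\|\le\|X\|\le1,
$$

and likewise for $X'$. The resolvent identity gives $|\operatorname{tr}X-\operatorname{tr}X'|\le\|E_i-E_i'\|_1=o(1)$.

We now replace $E_i$ by $E_i'$ in $P_k+\zeta I$, one round at a time. At each replacement, the terms left unchanged sum to a matrix $M\succeq P_i$, provided we proceed from the last round to the first. Hence, uniformly in $\zeta\ge0$,

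$$
\frac1d\operatorname{tr}(P_k+\zeta I)^{-1}=\frac1d\operatorname{tr}\Big((1+\zeta)I+\sum_{i<k}\frac\beta{dg_i}Z_iZ_i^\top\Big)^{-1}+o(1). \tag{12}
$$

The weights $\beta/g_i$ depend on the seeds, so we need (3) uniformly. On the event $\max_i|z_i|^2\le2d$, the left side of (3) is Lipschitz in $\zeta$. It is also Lipschitz in the weights, for the norm $d^{-1}\sum_i|\phi_i|$. By a finite net, (3) holds uniformly over $t\le T$, bounded $\zeta$, and nonnegative $\phi$ in a compact subset of $C[0,T]$.

The batch stays in its initial span, so $I-\bar A_k^\top\bar A_k$ has rank at most $m$. It follows that $0\le g_k-g_{k+1}\le m/d$. Also $g_k\ge c$, by the determinant bound in Lemma 6. The linear interpolation $g^{(d)}$ of the values $g_k$ at times $km/d$ therefore lies in a compact set $\mathcal K$, namely the nonincreasing 1-Lipschitz functions $[0,T]\to[c,1]$ with $g(0)=1$.

Taking $\zeta=0$ in (12) shows that the continuous functional $g\mapsto\sup_t|g(t)-G_{\beta/g}(t,0)|$ tends to zero in probability at $g^{(d)}$. By compactness it has a zero in $\mathcal K$. If this zero is unique, then $g^{(d)}$ converges to it in probability.

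**Solving the limit equation.** Any zero satisfies

$$
1=g(t)+\int_0^t\frac{\beta g(t)}{g(r)+\beta g(t)}\,dr. \tag{13}
$$

It is strictly decreasing, because equal values at two times would give different right sides. Let $t(x)$ be the inverse of $x=-\log g(t)$, and put $\Phi(x)=\beta/(e^x+\beta)$. In these variables (13) is linear:

$$
1-e^{-x}=\int_0^x\Phi(x-y)\,dt(y)=\Phi(0)t(x)+(\Phi'*t)(x).
$$

This Volterra equation has a unique solution, so $g$ is unique. The solution is $C^1$, and its derivative $\nu=t'$ satisfies the renewal equation

$$
\nu=\frac{e^{-x}}{\Phi(0)}+\Big(\frac{-\Phi'}{\Phi(0)}\Big)*\nu .
$$

The function $-\Phi'/\Phi(0)$ is a probability density with mean $\int_0^\infty\Phi/\Phi(0)$, and $\int_0^\infty\Phi=\log(1+\beta)=2b$. By the renewal theorem, $\nu$ is positive and bounded, and $\nu(x)\to1/(2b)$. In particular, $x\to\infty$ as $t\to\infty$.

**The variance.** By (11) and Lemma 6, $v_k=\sigma_k^2g_k+o(1)$ converges in probability to

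$$
v(t)=g(t)\Big(v_0+2a\int_0^t\frac{dr}{g(r)}\Big)=v_0e^{-x}+2a\int_0^xe^{-y}\nu(x-y)\,dy .
$$

By dominated convergence, $v(t)\to a/b$.

**The spectrum.** The eigenvalues of $\Sigma_k$, normalized to have mean one, are those of $(g_kP_k)^{-1}$. For $\zeta>0$, their average under $\lambda\mapsto\lambda/(1+\zeta\lambda)$ is $d^{-1}\operatorname{tr}(g_kP_k+\zeta I)^{-1}$. By (12), this converges to

$$
\mathcal G_t=\frac{G_{\beta/g}(t,\zeta/g(t))}{g(t)}\in[0,1],
$$

which solves

$$
1=(e^{-x}+\zeta)\mathcal G_t+\int_0^x\frac{\beta\mathcal G_t}{e^y+\beta\mathcal G_t}\,\nu(x-y)\,dy .
$$

As $t\to\infty$, every limit point $\mathcal G$ of $\mathcal G_t$ satisfies

$$
1=\zeta\mathcal G+\frac{\log(1+\beta\mathcal G)}{2b}.
$$

This equation has a unique nonnegative root, and with $\chi=1-\zeta\mathcal G$ it becomes (2).

Probability measures on $[0,\infty)$ with mean one are tight, and these transforms determine their weak limits. The normalized spectra therefore converge to some $\mu_t$, and $\mu_t\to\mu$. The limit $\mu$ has mean one because $\mathcal G\to1$ as $\zeta\downarrow0$.

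Finally, $\mathcal W_2^2(\mathcal N(0,\Sigma_k),p)=\|\Sigma_k^{1/2}-I\|_F^2$, and $\sqrt\lambda$ is uniformly integrable under measures of mean one. With Lemma 6 this gives

$$
\mathcal D(t)=v(t)+1-2\sqrt{v(t)}\int\sqrt\lambda\,\mu_t(d\lambda)\to\mathcal D^*. \qquad ∎
$$

### C.6. Proof of Corollary 4

Constants here depend only on $f$.

**(a)** The sequence $\lambda_l$ increases strictly and $\eta_l$ is nonincreasing. The ratios $\eta_l\lambda_l/(-\log(1-\eta_l))$ therefore increase strictly, and so does the ratio $a/b$ of partial sums. For $L=1$ it equals $\eta_0/(-\log(1-\eta_0))<1$.

For the Gaussian kernel and $L=2$, put $r=\epsilon/n\le1/8$. Then $\eta_0=2r/e\le0.1$ and $1+1.7r\le\lambda_1\le1.31$, so $\eta_1\ge0.85\,\eta_0$. Hence

$$
a-\eta_0-\eta_1=\eta_1(\lambda_1-1)\ge1.4\,r\eta_0,\qquad b-\eta_0-\eta_1\le\frac{\eta_0^2}{1-\eta_0}\le0.82\,r\eta_0 .
$$

Thus $a>b$, and monotonicity extends this to all $L\ge2$.

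**(b)** Let $h=-2\log\varrho$, so that $\lambda_l=e^{lh}$. We have $h<1$ and $h\asymp\epsilon/n$, and $h\sim2(1-f(2))\epsilon/n$ as $\epsilon/n\to0$. The function $\psi(x)=w((1+e^x)/2)$ is positive and nonincreasing, with $\int_0^\infty e^x\psi(x)\,dx\le2f(1)$. Moreover,

$$
a=\frac{2\epsilon}{nh}\sum_{l<L}he^{lh}\psi(lh),\qquad\sum_{l<L}\eta_l=\frac{2\epsilon}{nh}\sum_{l<L}h\psi(lh),\qquad1\le\frac b{\sum_l\eta_l}\le\frac1{1-\eta_0}.
$$

The two sums are Riemann sums over $[0,Lh]$. Their integrands are dominated by the integrable function $e^x\psi((x-1)_+)$. It follows that $a\asymp b\asymp\min\{1,\theta\}$, so $v^*\asymp1$. Dominated convergence and the substitution $\lambda=e^x$ give the stated limit.

**(c)** Since $\mu$ has mean one,

$$
\mathcal D^*=(\sqrt{v^*}-1)^2+\sqrt{v^*}\int(\sqrt x-1)^2\,d\mu,\qquad\int(\sqrt x-1)^2\,d\mu\asymp\int\frac{(x-1)^2}{1+x}\,d\mu=4\chi(1)-2 .
$$

For $\theta\le1$ we have $\lambda_l=1+O(\theta)$ and $\eta_0=O(\theta)$, so $v^*=1+O(\theta)$. The first term of $\mathcal D^*$ is thus $O(\min\{1,\theta^2\})$. For the second, write $\chi=\chi(1)$. By (2),

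$$
2\chi-1=\chi-\frac{e^{2b\chi}-1}{e^{2b}-1}\asymp b\,\chi(1-\chi).
$$

The last comparison holds because the middle expression, as a function of $\chi\in[0,1]$, vanishes at both endpoints and has second derivative of order $-b$, for bounded $b$. In particular $\chi\ge1/2$, and (2) then gives $1-\chi\ge1/(1+e^b)$. Hence $2\chi-1\asymp b\asymp\min\{1,\theta\}$, which proves (c). ∎
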